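\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}

\begin{document}

\title{On the Zero-Error Feedback Capacity of\\ Channels that Wear Out}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A channel that wears out is a binary-input memoryless channel in which each transmitted one causes damage with probability $\gamma\in(0,1)$, and which fails visibly once the damage exceeds a threshold $S$. We ask whether failure can be useful. We determine the zero-error capacity of these channels under variable-length coding with noiseless output feedback, when $S$ is proportional to the allowed delay and any one positive moment of the decoding time is constrained. The capacity is the minimum of a mutual information term and a R\'enyi divergence term. If all transition probabilities are positive, the channel cannot carry even one bit without error unless it wears out. When its mean life in transmitted ones is a fraction less than one of the allowed delay, it carries a positive rate, and damage count feedback strictly increases that rate. In one binary symmetric example the rate equals the Shannon capacity of the undamaged channel. For positive transition probabilities, fixed $S$ and no damage feedback, the largest number of messages is asymptotically linear in the mean delay, and we identify the constant through an optimal stopping problem.
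\end{abstract}

\section{Introduction}

The failure of a communication channel may be independent of what is sent, as in channels that die \cite{VMG}, or caused by what is sent, as in the channels that wear out of Wu, Varshney, and Tan \cite{WVT}. Both works treat failure as a loss, as does later work on information freshness under wear \cite{SSP}. Yet a failure caused by the transmitter is also a signal, and noise cannot imitate it. This paper asks how much information such a signal makes it possible to deliver with \emph{no error at all}.

Take a light source that behaves as a binary symmetric channel (BSC) until its `on' pulses burn it out. While it works, every output sequence is compatible with every message, so the receiver is never certain. Suppose now that the transmitter sees the outputs. It can wait for the receiver's best guess to be right and then burn out the source, which confirms the guess. The difficulty is that data and confirmation are made of the same pulses. The code must rule out an accidental failure, and must finish in reasonable time even when noise has wasted the pulses that were safe to send.

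The closest earlier results concern channels without wear. For a discrete memoryless channel whose outputs are all reachable, the zero-error capacity of variable-length feedback codes is the Shannon capacity if the transition matrix has a zero, and is zero otherwise \cite{Burnashev,Massey}. Kova\v{c}evi\'c, Wang, and Tan \cite{KWT} obtain the same all-or-nothing behavior for i.i.d.\ states under several forms of state information. Polyanskiy, Poor, and Verd\'u \cite{PPV} show that a noiseless termination symbol, usable once, gives zero error at the Shannon capacity. Failure plays the part of that symbol here. However, it takes a long and random time to produce, and the data can trigger it.

We find the zero-error capacity for every binary-input alive channel with distinguishable inputs, when the damage threshold is proportional to the allowed delay (Theorem~\ref{thm:main}). It is not all-or-nothing: it can lie strictly between zero and the vanishing-error capacity. It also depends on what the transmitter learns about damage. In \cite{WVT}, damage count feedback leaves the survival probability of a prescribed sequence of block codes unchanged. Under the present criterion it strictly increases the capacity whenever the alive channel has no zeros and the capacity is positive (Corollary~\ref{cor}). For such alive channels we also find the exact asymptotic code size at a fixed threshold, under a mean delay constraint and without damage feedback (Theorem~\ref{thm:fixed}).

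Several tools are borrowed. Sending data and then a confirmation follows Yamamoto and Itoh \cite{YI}. Sparse pulse-position signaling and its exponents come from the theory of capacity per unit cost \cite{Gallager,Verdu}. One half of the converse adapts Ar{\i}kan's guessing inequality \cite{Arikan}, which Bunte and Lapidoth \cite{BL} applied to feedback codes. The coding step specific to wear is a withdrawal rule. The transmitter signals densely while all goes well, stops at the first sign of bad luck, and saves its remaining safe pulses for a sparse stage that is rarely needed. This lets one code meet both halves of the converse.

Section~\ref{sec:model} gives the model and the capacity formula. Sections~\ref{sec:ach} and~\ref{sec:conv} prove achievability and the converse. Section~\ref{sec:fixed} treats a fixed threshold, Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:end} concludes. Lemmas are proved in the appendices.

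\section{Channel Failure Model}\label{sec:model}

We use the channel of \cite{WVT}. While it is alive, input $x\in\{0,1\}$ produces an output with law $P_x$ on a finite set $\cA$. We assume $P_0\ne P_1$ and $P_0(y)+P_1(y)>0$ for all $y\in\cA$. The alive channel is called \emph{positive} if $P_0(y)P_1(y)>0$ for all $y\in\cA$.

Zeros cause no damage. The $k$th transmitted one causes damage $D_k\sim\mathrm{Bernoulli}(\gamma)$, where $0<\gamma<1$. For an integer $S\ge0$, let
\[
T=\min\{k:D_1+\dots+D_k>S\},\qquad B(S,k,\gamma)=\Pr[T>k].
\]
The $T$th one kills the channel. If it is sent in slot $\Theta$, then all outputs from slot $\Theta$ onward equal a symbol $?\notin\cA$.

To describe damage feedback, let the transmitter receive a sensor reading $V_k$, from a finite set, after its $k$th one. The pairs $(D_k,V_k)$ are i.i.d.\ and independent of the message and the noise. A reading $v$ is an \emph{alarm} if $\Pr[D_k=1,V_k=v]>0$. Put
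\[
g=\Pr[V_k\text{ is an alarm}]\in[\gamma,1].
\]
Damage count feedback is the case $V_k=D_k$, where $g=\gamma$. No damage feedback is the case of constant $V_k$, where $g=1$. Damage always raises an alarm, so the channel is alive as long as there have been at most $S$ alarms.

\begin{definition}
Fix $\rho>0$. An $(M,N)$ code has a message $W$ uniform on $\{1,\dots,M\}$ and inputs $X_t$ that are functions of $W$, the past outputs $Y^{t-1}$, and the past readings. The decoder sees only the outputs. It stops at a stopping time $\tau$ and declares $\hat W$. We require
\[
\Pr[\hat W=W]=1,\qquad \E[\tau^\rho]\le N^\rho .
\]
Let $M^*(N,S)$ be the supremum of $M$ over such codes.
\end{definition}

The usual mean delay constraint is $\rho=1$. Logarithms are natural except in Section~\ref{sec:num}.

Let $I(\beta)$ be the mutual information of the alive channel for a $\mathrm{Bernoulli}(\beta)$ input, and let $\beta^*$ maximize it. Put $\alpha=1/(1+\rho)$ and $Z=\sum_yP_1(y)^\alpha P_0(y)^{1-\alpha}<1$. The R\'enyi divergence of order $\alpha$ satisfies $e^{-\rho D_\alpha(P_1\|P_0)}=Z^{1+\rho}$. Define
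\begin{equation}\label{eq:Gamma}
\Gamma=\frac1\rho\ln\left(1+\frac{e^{\rho D_\alpha(P_1\|P_0)}-1}{g}\right)\in(0,\infty].
\end{equation}

\begin{theorem}\label{thm:main}
Let $N\to\infty$ with $S/N\to s\in(0,\infty)$. Then $C_0(s)=\lim\frac1N\ln M^*(N,S)$ exists. If the alive channel is positive and $s\ge\gamma$, then $C_0(s)=0$. In all other cases,
\begin{equation}\label{eq:main}
C_0(s)=\min\{s\Gamma,\,J\},\qquad J=(a+b)\,I\!\left(\frac a{a+b}\right),
\end{equation}
where
\[
\begin{array}{lll}
a=s/g, & b=1-s/\gamma & \text{if the alive channel is positive,}\\[2pt]
a=\min\{s/g,\beta^*\}, & b=1-a & \text{otherwise.}
\end{array}
\]
\end{theorem}

Here $aN$ and $bN$ count the ones and zeros that carry data. About $S/g$ ones can be sent safely. A positive channel must also be killed, which takes about $S/\gamma$ ones in total and limits the time left for zeros. The term $s\Gamma$ comes from the rare event that the safe ones fail to single out the message, so that candidates must be tried one by one.

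We use the following notation throughout the proof. Let $\beta=a/(a+b)\in(0,1)$, $Q_\beta=(1-\beta)P_0+\beta P_1$, and $d_x=D(P_x\|Q_\beta)$. Then
\begin{equation}\label{eq:facts}
a+b\le1,\qquad ga\le s,\qquad J=ad_1+bd_0,\qquad I'(\beta)=d_1-d_0.
\end{equation}
If $K_r$ is the number of ones needed to raise $r$ alarms, then $K_r$ is a sum of $r$ independent geometric variables, and
\begin{equation}\label{eq:pgf}
\E[\mu^{K_r}]=\left(1+\frac{\mu^{-1}-1}{g}\right)^{-r},\qquad 0<\mu<1 .
\end{equation}

\section{Achievability Bound}\label{sec:ach}

The code uses pulse-position frames, so we first describe how a frame is scored. Let $\phi:\cA\to(0,\infty)$. Let $Y_1\sim P_1$ and $Y_2,\dots,Y_L\sim P_0$ be independent, and put
\[
\bar\phi=\frac1L\sum_{i=1}^L\phi(Y_i),\qquad \mu=\E\left[\left(\bar\phi/\phi(Y_1)\right)^\rho\right]>0.
\]

\begin{lemma}\label{lem:frame}
The function $\phi$ and the integer $L$ can be chosen to make $\mu$ arbitrarily close to $Z^{1+\rho}$.
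\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:frame}.
\end{IEEEproof}

Fix $\phi$ and $L$ with $\mu<1$, and let $\Gamma'=\rho^{-1}\ln(1+(\mu^{-1}-1)/g)$. Fix a small $\epsilon\in(0,1)$ and set
\[
\delta=\frac{\epsilon s}3,\quad \lambda=\frac s{a+b}\ge g\beta,\quad
n=\left\lfloor\frac{S-3\delta N}{\lambda}\right\rfloor,\quad
N'=\left\lfloor\left(1-\frac{\epsilon b}2\right)N\right\rfloor,\quad F=\lceil N^2\rceil .
\]
Then $n/N\to(1-\epsilon)(a+b)$, so $N'-n$ grows linearly in $N$. Let $M=\lceil e^{NR}\rceil$, where
\begin{equation}\label{eq:rate}
0<R<(1-\epsilon)\min\{s\Gamma',J\}-2\delta .
\end{equation}

\subsection{A Four-Stage Code}

Independently for each message $m$, draw a codeword $x_{m,1},\dots,x_{m,n}$ with i.i.d.\ $\mathrm{Bernoulli}(\beta)$ entries, and positions $z_{m,1},\dots,z_{m,F}$ that are i.i.d.\ uniform on $\{1,\dots,L\}$. Write
\[
\imath_m(t)=\sum_{u=1}^t\ln\frac{P_{x_{m,u}}(Y_u)}{Q_\beta(Y_u)},\qquad 0\le t\le n,
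\]
and let $A_t$ count the alarms through slot $t$.

\emph{Stage 1 (dense signaling, $n$ slots).} The transmitter sends its codeword. It \emph{withdraws} after the first slot $t$ at which
\[
\imath_W(t)<tI(\beta)-\delta N\qquad\text{or}\qquad A_t>\lambda t+\delta N,
\]
and sends zeros for the rest of the stage. Let $t^*$ be that slot, or $n$ if there is none. The increments up to $t^*$ are bounded, so for large $N$,
\begin{equation}\label{eq:withdraw}
\imath_W(t^*)\ge t^*I(\beta)-2\delta N,\qquad A_{t^*}\le\lambda t^*+2\delta N .
\end{equation}

\emph{Stage 2 (confirmation).} The \emph{leader} is the message with the largest $\imath_m(n)$. Ties here and below are broken by index.
\begin{itemize}
\item[(A)] If $P_1$ has no zero on $\cA$, the stage lasts $N'-n$ slots. The transmitter sends ones if $W$ is the leader and it has not withdrawn, and zeros otherwise. The decoder stops and declares the leader on seeing $?$ or an output $y$ with $P_0(y)=0$.
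\item[(B)] If $P_1(y^*)=0$ for some $y^*\in\cA$, the stage lasts $\min\{N'-n,\lfloor\delta N\rfloor\}$ slots. The transmitter sends zeros if $W$ is the leader, and ones otherwise. The decoder stops and declares the leader on seeing $y^*$.
\end{itemize}

\emph{Stage 3 (sparse signaling, $F$ frames of $L$ slots).} Let $r=\lfloor\lambda(n-t^*)\rfloor$. In frame $f$, the transmitter sends a single one, at position $z_{W,f}$, provided that this stage has so far raised fewer than $r$ alarms. All other inputs are zero.

Let $Y_{f,z}$ be the output at position $z$ of frame $f$, and let $\bar\phi_f$ be the average of $\phi$ over that frame. Both terminals rank the messages by decreasing score
\begin{equation}\label{eq:score}
\Lambda_m=\left(\max_{0\le t\le n}e^{\imath_m(t)}\right)
\left(\max_{0\le j\le F}\prod_{f=1}^j\frac{\phi(Y_{f,z_{m,f}})}{\bar\phi_f}\right).
\end{equation}
The score uses neither $t^*$ nor the readings.

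\emph{Stage 4 (search).} List the pairs $(i,j)$, with $1\le i\le M$ and $j\ge1$, in nondecreasing order of $ij^2$. Each pair is given one slot, which belongs to the message of rank $i$. The transmitter sends ones exactly in the slots of $W$. At the first $?$, the decoder declares the message to which that slot belongs.

\subsection{Correctness and Decoding Time}

Apart from the leader's ones in case (A), Stages 1--3 raise at most
\[
(\lambda t^*+2\delta N)+\delta N+r\le\lambda n+3\delta N\le S
\]
alarms. A leader that sends ones in case (A) has $t^*=n$, so it is silent in Stage 3. Hence the channel can die only in case (A) of Stage 2 with $W$ the leader, or in a Stage 4 slot of $W$. The other stopping outputs of Stage 2 are also possible only if $W$ is the leader. Stage 4 ends almost surely. Thus \emph{every} realization of the codebook has zero error.

To analyze the delay, draw the noise and the pairs $(D_k,V_k)$ from fresh independent sequences in each stage. This does not change the law of the system. Stage 3 depends on the past only through $W$ and $t^*$, so we may define it, over the alive channel, even when the decoder has already stopped. Let $G$ be the resulting rank of $W$. Let $\cE$ be the event that the decoder does not stop in Stage 2.

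\begin{lemma}\label{lem:rare}
Under \eqref{eq:rate}, there is a $c>0$ such that, for large $N$ and on average over the codebook,
\[
\Pr[\cE]\le e^{-cN},\qquad \E[(G-1)^\rho]\le e^{-cN}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:rare}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of achievability in Theorem~\ref{thm:main}]
The pair $(i,j)$ has position at most $\sum_{k\ge1}ij^2/k^2\le2ij^2$ in the list of Stage 4. Let $T'$ be the number of ones needed to cause $S+1$ units of damage with the Stage 4 sequence. It is independent of $(\cE,G)$, and its moments grow polynomially in $N$. We have $\tau\le N'$ off $\cE$, and $\tau\le N'+FL+2G(T')^2$ on $\cE$. Therefore
\[
\E[\tau^\rho]\le (N')^\rho+N^{O(1)}\E[G^\rho1_\cE]
\le (N')^\rho+N^{O(1)}\big(\Pr[\cE]+\E[(G-1)^\rho]\big).
\]
By Lemma~\ref{lem:rare}, this is at most $N^\rho$ for large $N$. So some codebook gives an $(M,N)$ code. Let $\epsilon\to0$ in \eqref{eq:rate}, and then let $\Gamma'\to\Gamma$ using Lemma~\ref{lem:frame}.
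\end{IEEEproof}

\section{Converse Bound}\label{sec:conv}

Fix an $(M,N)$ code with $M\ge2$, so that $\tau\ge1$. We may assume that only zeros are sent after slot $\tau$. Write $\Pr_m$ for probability given $W=m$. Let $K=K_S$ be the index of the $S$th alarm in $V_1,V_2,\dots$, with $K_0=0$.

\begin{definition}
Message $m$ \emph{claims} the string $y\in\cA^{t-1}$ if
\[
{\Pr}_m\big[\,Y^{t-1}=y\ \text{ and }\ (Y_t={?}\ \text{ or }\ \tau=t-1)\,\big]>0 .
\]
For $y\in\cA^\infty$, let $\sigma_m(y)\in\{1,2,\dots,\infty\}$ be the least $t$ such that $m$ claims $y^{t-1}$. Let $\sigma$ be the least $t$ such that $W$ claims $Y^{t-1}$.
\end{definition}

\begin{lemma}\label{lem:claim}
\begin{enumerate}
\item[(a)] No string is claimed by two messages. In particular, the finite values among $\sigma_1(y),\dots,\sigma_M(y)$ are distinct.
\item[(b)] Almost surely, $\sigma\le\min\{\Theta,\tau+1\}$ and at most $K$ ones are sent before slot $\sigma$.
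\item[(c)] If the alive channel is positive, then almost surely $\tau\ge\Theta$ and at most $\tau-T$ zeros are sent before slot $\sigma$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:claim}.
\end{IEEEproof}

Every code therefore contains a guessing procedure. It makes at most one guess per slot, and it must guess the true message on the evidence of at most $K$ ones.

\subsection{Upper Bound from Guessing}

\begin{lemma}\label{lem:guess}
If $\Gamma<\infty$, every $(M,N)$ code with $M\ge2$ satisfies
\[
\frac M{1+\ln M}\le2Ne^{S\Gamma}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:guess}.
\end{IEEEproof}

\subsection{Upper Bound from Mutual Information}

\begin{IEEEproof}[Proof of the converse in Theorem~\ref{thm:main}]
Lemma~\ref{lem:guess} bounds the rate by $s\Gamma$. To bound it by $J$, define
\[
\imath(t)=\sum_{i=1}^t\ln\frac{P_{X_i}(Y_i)}{Q_\beta(Y_i)},\qquad t<\Theta .
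\]
Given the message and all readings, a string $y\in\cA^{t-1}$ determines the inputs $x_i$ and has probability at most $\prod_iP_{x_i}(y_i)$. This is at most $e^\ell\prod_iQ_\beta(y_i)$ when $\imath(t-1)\le\ell$. Each string is claimed by at most one message, so summing over $y$ gives
\begin{equation}\label{eq:count}
\Pr[\sigma=t,\ \imath(t-1)\le\ell]\le e^\ell/M\qquad\text{for all }t,\ell .
\end{equation}

Fix $\epsilon\in(0,1)$. By Markov's inequality, $\tau\le(1+\epsilon)N$ with probability at least $1-(1+\epsilon)^{-\rho}$. By the law of large numbers and Azuma's inequality, with probability tending to one,
\[
K\le\left(\frac sg+\epsilon\right)N,\qquad T\ge\left(\frac s\gamma-\epsilon\right)N,\qquad
\imath(t)\le\sum_{i\le t}d_{X_i}+\epsilon N\quad\text{for all }t\le2N,\ t<\Theta .
\]
Suppose that all these events occur, and that $uN$ ones and $vN$ zeros precede slot $\sigma$. Lemma~\ref{lem:claim}(b) gives $u\le s/g+\epsilon$ and $u+v\le1+\epsilon$. We claim that
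\[
ud_1+vd_0\le J+O(\epsilon).
\]
For a positive channel, this follows from \eqref{eq:facts}, since Lemma~\ref{lem:claim}(c) gives $v\le1-s/\gamma+2\epsilon$. Otherwise, write the left side as $(u+v)d_0+u(d_1-d_0)$. Either $a=\beta^*$ and $d_1=d_0$, or $a=s/g<\beta^*$ and $d_1\ge d_0$. The claim holds in both cases.

Summing \eqref{eq:count} over $t\le2N+1$ now yields
\[
1-(1+\epsilon)^{-\rho}-o(1)\le(2N+1)\,e^{N(J+O(\epsilon))}/M .
\]
Let $N\to\infty$ and then $\epsilon\to0$ to bound the rate by $J$.

Finally, let the channel be positive with $s\ge\gamma$, and run the same argument with an arbitrary $\beta\in(0,1)$. Now $v\le2\epsilon$, so the rate is at most $(s/g)D(P_1\|Q_\beta)$. This tends to zero as $\beta\to1$.
\end{IEEEproof}

\subsection{Both Kinds of Feedback Improve Performance}

\begin{corollary}\label{cor}
Let the alive channel be positive and $0<s<\gamma$.
\begin{enumerate}
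\item[(a)] $C_0(s)$ is positive and strictly decreasing in $g$. In particular, damage count feedback strictly increases it.
\item[(b)] If $g>\gamma$, then $C_0(s)$ is strictly below a rate that block codes attain with vanishing error.
\item[(c)] If the encoder does not use the outputs, every $(M,N)$ code with $M\ge2$ has $M\le(1+\rho)^{1/\rho}N$, whatever the sensor.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Both terms in \eqref{eq:main} are positive and finite. Both decrease strictly in $g$, by \eqref{eq:Gamma} and because $\partial J/\partial a=d_1>0$. This proves (a). It also gives $J<I(s/\gamma)$ for $g>\gamma$. Constant composition codes of length $N$ with a fraction of ones just below $s/\gamma$ survive with probability tending to one. Their rates approach $I(s/\gamma)$, which proves (b).

In (c), whether $m$ claims a string depends only on its length. So the $\sigma_m$ are distinct constants. Since $\sigma\le\Theta\le\tau$, we get $N^\rho\ge M^{-1}\sum_{m\le M}m^\rho\ge M^\rho/(1+\rho)$.
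\end{IEEEproof}

The sensor enters the capacity only through $g$. False alarms reduce its value gradually. A sensor whose every reading can conceal damage has $g=1$ and gives no gain, however rarely it errs.

\section{Fixed Damage Threshold}\label{sec:fixed}

Now let the alive channel be positive, let $\rho=1$, and suppose that there is no damage feedback. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $P_x$ under $\E_x$. For a bounded stopping time $\theta\ge S$ of this sequence, put
\[
w(\theta)=\E_0[\theta-S],\qquad q(\theta)=\E_1[1-B(S,\theta,\gamma)].
\]
Think of $\theta$ as a rule for giving up on a candidate message. Then $w$ is the time spent on a false candidate after its $S$ safe ones, and $q$ is the chance that the true candidate kills the channel. Let $\pi$ be the least concave function on $[0,\infty)$ with $\pi(w(\theta))\ge q(\theta)$ for all $\theta$. It takes values in $[0,1]$ and is therefore nondecreasing. Define
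\[
\kappa_S=\int_0^\infty(1-\pi(w))\,dw .
\]

\begin{lemma}\label{lem:stop}
\begin{enumerate}
\item[(a)] We have $0<\kappa_S<\infty$, and $S^{-1}\ln(1/\kappa_S)\to D_{1/2}(P_1\|P_0)$ as $S\to\infty$.
\item[(b)] For every $\epsilon>0$ there are integers $k,H$ and stopping times $S=\theta_0\le\theta_1\le\cdots$, with $\theta_{k+i}=H+i$ for $i\ge0$, such that $w_j=w(\theta_j)$ and $q_j=q(\theta_j)$ satisfy
\[
\sum_{j\ge1}(q_j-q_{j-1})\frac{w_j+w_{j-1}}2\le\kappa_S+\epsilon .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:stop}.
\end{IEEEproof}

\begin{theorem}\label{thm:fixed}
Let the alive channel be positive and $\rho=1$, with no damage feedback. Every $(M,N)$ code with $M\ge2$ has $M\le N/\kappa_S$, and for fixed $S$,
\[
\lim_{N\to\infty}\frac{M^*(N,S)}N=\frac1{\kappa_S}.
\]
\end{theorem}
\begin{IEEEproof}
Fix a code and a time $t$. Let $k_m(y)$ be the number of ones that message $m$ sends in the first $t$ slots along $y\in\cA^\infty$. Every one after the $S$th can be fatal, so it is sent on a claimed string. Lemma~\ref{lem:claim}(a) gives
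\begin{equation}\label{eq:slots}
\sum_m(k_m(y)-S)^+\le t\qquad\text{for all }y .
\end{equation}
Run the encoder of $m$ on a channel that never dies. Let $\xi_i$ be the output of its $i$th one and $\zeta_i$ the output of its $i$th zero. Given the sequence $\zeta$, the variable $\max\{k_m,S\}$ is a bounded stopping time of $\xi$. When $\xi$ has law $P_1^\infty$, the mean of $1-B(S,k_m,\gamma)$ is $\Pr_m[\Theta\le t]$. When $\xi$ has law $P_0^\infty$, the whole output has law $\Q=P_0^\infty$. Jensen's inequality over $\zeta$ thus gives
\[
{\Pr}_m[\Theta\le t]\le\pi\big(\E_\Q[(k_m-S)^+]\big).
\]
Average over $m$, using concavity and \eqref{eq:slots}, to get $\Pr[\Theta\le t]\le\pi(t/M)$. Hence
\[
N\ge\E[\Theta]\ge\sum_{t\ge0}(1-\pi(t/M))\ge M\kappa_S .
\]

For achievability we search in passes, in the spirit of Gittins' index rules \cite{Gittins}. Split the messages into $\lceil\sqrt M\rceil$ groups of size at most $\lceil\sqrt M\rceil$. Give each group $S$ slots, whose outputs begin the \emph{record} of each member. In pass $j=1,2,\dots$, visit the messages in numerical order. Give each one private slots, appending the outputs to its record, until the rule $\theta_j$ of Lemma~\ref{lem:stop}(b) stops on that record. The transmitter sends ones exactly in the group slots and private slots of $W$. Death can occur only in a private slot, so it identifies $W$.

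Death occurs in pass $j$ with probability $q_j-q_{j-1}$. A message $m$ outside the group of $W$ has an i.i.d.\ $P_0$ record that is independent of this event. It has then used on average $w_j$ private slots if $m<W$, and $w_{j-1}$ if $m>W$. The two orders occur equally often among pairs $(m,W)$ from different groups. Each member of the group of $W$ uses at most $\max\{H,T\}$ private slots. So $\E[\tau]\le M(\kappa_S+\epsilon)+O(\sqrt M)$, and $\epsilon$ is arbitrary.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

Take the alive channel and damage probability used in \cite{WVT}: a BSC with crossover probability $0.11$, and $\gamma=1/2$. Let $\rho=1$ and measure information in bits. Then $Z^2=0.3916$. So $\Gamma\approx1.353$ without damage feedback, and $\Gamma\approx2.038$ with it. The corresponding values of $J$ are $(1-s)I(s/(1-s))$ and $I(2s)$. Table~\ref{tab} evaluates Theorem~\ref{thm:main}.

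\begin{table}[h]
\centering
\caption{Zero-Error Capacity $C_0(s)$ in Bits per Slot}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$s$ & 0.10 & 0.20 & 0.25 & 0.30 & 0.40 & $\ge0.50$\\ \hline
output feedback only & 0.135 & 0.271 & 0.338 & 0.344 & 0.270 & 0\\ \hline
output and damage count feedback & 0.204 & 0.408 & 0.500 & 0.482 & 0.336 & 0\\ \hline
\end{tabular}
\end{table}

The capacity is not monotone in durability. A fragile channel offers few safe ones, while a durable one takes too long to kill. With damage count feedback and $s=1/4$, we have $s\Gamma\approx0.5095$ and $J=I(1/2)\approx0.5001$. The zero-error capacity at this point is therefore exactly the Shannon capacity of a BSC that never wears out, although that BSC has zero-error capacity zero.

\section{Conclusion and Future Work}\label{sec:end}

With output feedback, signal-dependent failure can certify a message. For a threshold proportional to the allowed delay, we have found the resulting zero-error capacity and its exact dependence on a memoryless damage sensor. The results rely on two features of the model: zeros are harmless, and the receiver recognizes failure.

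Two questions remain open. The first is the constant of Theorem~\ref{thm:fixed} under damage feedback, where the placement of pulses may depend on readings that the receiver does not see. The second is the capacity when output feedback has limited rate, since the withdrawal rule requires the transmitter to follow the noise as it occurs.

\appendices

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}

For fixed $\phi$, the law of large numbers and bounded convergence give
\[
\lim_{L\to\infty}\mu=\Big(\sum_yP_0(y)\phi(y)\Big)^\rho\sum_yP_1(y)\phi(y)^{-\rho}.
\]
Take $\phi=((P_1+\eta)/(P_0+\eta))^\alpha$. Since $\alpha\rho=1-\alpha$, both sums tend to $Z$ as $\eta\downarrow0$.

\section{Proof of Lemma~\ref{lem:rare}}\label{app:rare}

Condition on $W$, on its codeword and positions, and on the outputs of Stages 1 and 3. The codewords and positions of the other messages keep their original independent laws. For $m\ne W$, each $e^{\imath_m(t)}$ and each product in \eqref{eq:score} then has conditional mean one.

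\emph{The event $\cE$.} Without withdrawal, $\imath_W(t)$ and $A_t$ would be sums of bounded i.i.d.\ terms with means $I(\beta)$ and $g\beta\le\lambda$. By Hoeffding's inequality and a union bound over $t$, withdrawal has exponentially small probability. By Markov's inequality, the probability that some $m\ne W$ has $\imath_m(n)\ge nI(\beta)-\delta N$ is at most $Me^{-nI(\beta)+\delta N}$. This is exponentially small by \eqref{eq:rate}, because $nI(\beta)/N\to(1-\epsilon)J$. Outside these two events, $W$ is the leader and has not withdrawn.

If the channel is not positive, each of the linearly many slots of Stage 2 then stops the decoder with probability bounded away from zero. Suppose instead that it is positive. The codeword of $W$ has on average $(1-\beta)n\sim(1-\epsilon)bN$ zeros. So it has at most $(1-3\epsilon/4)bN$ zeros, except with exponentially small probability. The number of ones scheduled by slot $N'$ is then at least
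\[
N'-(1-3\epsilon/4)bN\ge(s/\gamma+\epsilon b/4)N-1 .
\]
This exceeds $T$ except with exponentially small probability. The first bound follows.

\emph{The rank.} Under the conditioning above, the scores of the other messages are i.i.d.\ with mean at most $(n+1)(F+1)$. By Markov's inequality, $G-1$ is at most a binomial variable whose mean is at most
\[
\nu=M(n+1)(F+1)/\Lambda_W .
\]
The $\rho$th moment of such a variable is at most $\nu^\rho$ for $\rho\le1$, and at most $c_\rho(\nu+\nu^\rho)$ for $\rho>1$. (For the latter, expand the moment of order $\lceil\rho\rceil$ in factorial moments, and use Jensen's inequality when $\nu\ge1$.) Also $\E[\nu]\le\E[\nu^\rho]^{1/\rho}$ for $\rho>1$. So it suffices to show that $\E[\nu^\rho]$ is exponentially small.

Given Stage 1, the number $j^*$ of ones in Stage 3 is distributed as $\min\{K_r,F\}$ and is independent of the Stage 3 noise. Take $t=t^*$ and $j=j^*$ in \eqref{eq:score}. By \eqref{eq:withdraw}, the definition of $\mu$, and \eqref{eq:pgf},
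\[
\E[\Lambda_W^{-\rho}\mid\text{Stage 1}]
\le e^{-\rho(t^*I(\beta)-2\delta N)}\big(e^{-\rho r\Gamma'}+\mu^F\big)
\le2e^{-\rho(t^*I(\beta)+r\Gamma'-2\delta N)}
\]
for large $N$, since $r=O(N)$ and $F\ge N^2$. Whatever the value of $t^*\in[0,n]$,
\[
t^*I(\beta)+r\Gamma'\ge\min\{nI(\beta),\lambda n\Gamma'\}-\Gamma'
=(1-\epsilon)N\min\{J,s\Gamma'\}+o(N).
\]
By \eqref{eq:rate}, $\E[\nu^\rho]$ is exponentially small.

\section{Proof of Lemma~\ref{lem:claim}}\label{app:claim}

(a) Let $y\in\cA^{t-1}$. Suppose first that the decoder stops on $y$ or on a prefix of it. The next input is zero and cannot kill the channel. A claim then requires the decoder to stop exactly at $y$, and only the declared message can give $y$ positive probability. If the decoder has not stopped, each claimant gives positive probability to the infinite sequence $(y,?,?,\dots)$. The decoder stops on this sequence and declares a single message, so there is at most one claimant.

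(b) Almost surely, every finite history that occurs has positive probability. If $\Theta\le\tau+1$, then $W$ claims $Y^{\Theta-1}$. Otherwise $W$ claims $Y^\tau$. This proves the first assertion.

Suppose that the $(K+1)$th one is sent in slot $t$. The first $K$ ones cannot kill the channel. So, given their readings, their damage values are independent of $(W,Y^{t-1})$. With positive conditional probability, all $S$ alarms were real damage and $D_{K+1}=1$. Hence $W$ claims $Y^{t-1}$, and $\sigma\le t$.

(c) The first $t$ slots may cause no damage, so every string in $\cA^t$ has positive probability under every message. The decoder cannot stop on such a string, and thus $\tau\ge\Theta$. Exactly $\Theta-T$ zeros precede slot $\Theta\ge\sigma$.

\section{Proof of Lemma~\ref{lem:guess}}\label{app:guess}

Condition on $W=m$ and on the whole sequence of readings $V$, which fixes $K$. Modify the encoder so that it sends only zeros once it reaches slot $\sigma_m$ or has sent $K$ ones. Let $\tilde P$ be the output law when this encoder drives the alive channel forever. By Lemma~\ref{lem:claim}(b), the conditional law of $\sigma$ is the law of $\sigma_m$ under $\tilde P$, for almost every $V$.

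Let $\Q=P_0^\infty$. Along an output sequence $y$, let $k_t\le K$ count the modified encoder's ones through slot $t$. Let $U_t$ be the product of $P_1(y_i)/P_0(y_i)$ over the slots of those ones, and let $U=\lim_tU_t$. Under $\Q$, the process $U_t^\alpha Z^{-k_t}$ is a bounded martingale with mean one. Hence
\[
\E_\Q[U^\alpha]\ge Z^K .
\]
Also $U_t$ is a bounded $\Q$-supermartingale. So $\tilde P(C)\ge\E_\Q[U_t1_C]\ge\E_\Q[U1_C]$ for every set $C$ determined by $t$ outputs. By the monotone class theorem, $\tilde P(C)\ge\E_\Q[U1_C]$ for all measurable $C$. Therefore
\[
\E[\sigma^\rho\mid W=m,V]\ge\E_\Q[U\sigma_m^\rho].
\]
The left side is almost surely finite, so $\sigma_m<\infty$ holds $\Q$-almost everywhere on $\{U>0\}$.

Put $h_m=\E_\Q[1/\sigma_m]$, which does not depend on $V$. H\"older's inequality and $\alpha\rho=1-\alpha$ give
\[
Z^K\le\E_\Q[U^\alpha]\le\E_\Q[U\sigma_m^\rho]^\alpha\,h_m^{1-\alpha}.
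\]
Thus $\E[\sigma^\rho\mid W=m,V]\ge Z^{(1+\rho)K}h_m^{-\rho}$. By Lemma~\ref{lem:claim}(a), $\sum_mh_m\le\sum_{i\le M}1/i\le1+\ln M$. Average over $V$ using \eqref{eq:pgf}, and over $m$ using convexity, to obtain
\[
\E[\sigma^\rho]\ge e^{-\rho S\Gamma}\left(\frac M{1+\ln M}\right)^\rho .
\]
Finally, $\sigma\le\tau+1\le2\tau$.

\section{Proof of Lemma~\ref{lem:stop}}\label{app:stop}

Write $B_j=B(S,S+j,\gamma)$. Constant stopping times give $1-\pi(w)\le B_{\lfloor w\rfloor}$, which is integrable.

(a) Let $\pi^\circ(w)$ be the largest power against $P_1^S$ of a randomized test of level $w$ under $P_0^S$. Put $e_S=\int_0^1(1-\pi^\circ(w))\,dw>0$. This area is the probability that a $P_0^S$ sample has a larger likelihood ratio $P_1^S/P_0^S$ than an independent $P_1^S$ sample, with ties counted one half. The difference of the two log-likelihood ratios has per-letter moment generating function
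\[
t\mapsto\Big(\sum_yP_1(y)^tP_0(y)^{1-t}\Big)\Big(\sum_yP_1(y)^{1-t}P_0(y)^t\Big),
\]
which is least at $t=1/2$. By Cram\'er's theorem, $e_S=e^{-SD_{1/2}(P_1\|P_0)+o(S)}$.

For any $\theta$, the event $\{\theta>S\}$ is a test of level at most $w(\theta)$ and power at least $q(\theta)$. Since $\pi^\circ$ is concave, $\pi\le\pi^\circ$, and so $\kappa_S\ge e_S$. Conversely, given a test and an integer $h\ge1$, take $\theta=S+h$ if the test decides for $P_1$, and $\theta=S$ otherwise. By concavity of $\pi$, this gives $\pi(w)\ge\pi^\circ(w/h)(1-B_h)$ for $w\le h$. Hence
\[
\kappa_S\le he_S+hB_h+\sum_{j\ge h}B_j .
\]
Take $h=cS$ with $c$ a sufficiently large integer. By Hoeffding's inequality, the last two terms are $o(e_S)$.

(b) Fix $H>S$. There are finitely many stopping times with values in $[S,H]$. Let $S=\theta_0,\dots,\theta_k=H$ attain the vertices of the upper concave envelope of their points $(w(\theta),q(\theta))$, from left to right. Each $\theta_j$ maximizes $q-u_jw$ over these stopping times, for some real numbers $u_0>\dots>u_k$.

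The standard lattice argument \cite{Topkis} shows that they are nested. Put
\[
\Delta w=w(\theta_{j-1})-w(\theta_{j-1}\wedge\theta_j)=w(\theta_{j-1}\vee\theta_j)-w(\theta_j)\ge0,
\]
and define $\Delta q$ by the same two equal expressions. Optimality gives $u_{j-1}\Delta w\le\Delta q\le u_j\Delta w$. So $\Delta w=0$, and $\theta_{j-1}\le\theta_j$ because $P_0$ has full support.

Continue with $\theta_{k+i}=H+i$, and let $\pi_H$ interpolate the points $(w_j,q_j)$ linearly. It is nondecreasing from $0$ to $1$. The sum in (b) equals $\int w\,d\pi_H(w)=\int_0^\infty(1-\pi_H(w))\,dw$. As $H\to\infty$, the finite envelopes increase to $\pi$, so $\pi_H\to\pi$ pointwise. Also $1-\pi_H(w)\le B_{\lfloor w\rfloor}$. By dominated convergence, the sum tends to $\kappa_S$.

\end{document}
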